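\documentclass[11pt]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\title{A maximum principle for sparsely connected pulse-coupled oscillators with a monotone phase transition curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Rothkegel and Lehnertz on stationary phase densities of sparsely connected $\delta$-pulse-coupled oscillators. For a non-decreasing phase transition curve, the norm of the non-negative stationary solution increases strictly with the excitation rate, so that there is at most one asynchronous state. We obtain this by subtracting the flux equations for two rates and evaluating the result at a maximum of the difference of the cumulative distributions. The curve need not be smooth or cross the identity. The same flux equation shows that the asynchronous state exists if and only if the mean degree times the rotation number of the curve is less than one. For curves that cross the identity from below, this is the known pulse-counting criterion.
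\end{abstract}

Whether a large population of pulse-coupled oscillators can fire asynchronously is a basic question about its collective dynamics \cite{Mirollo1990,Abbott1993}. For all-to-all coupling with infinitesimal pulses, the stationary phase density is explicit, and sharp conditions for its existence and uniqueness are known \cite{Mauroy2013,Carrillo2024}. With sparse connectivity the pulses keep a finite size, and the equation for the density becomes non-local \cite{Omurtag2000}. For externally driven leaky integrate-and-fire neurons of this kind, Dumont and Gabriel \cite{Dumont2020} proved existence below a pulse-counting threshold and uniqueness for weak coupling. For oscillators, Rothkegel and Lehnertz \cite{Rothkegel2014} obtained uniqueness at any coupling strength, provided that the phase transition curve is non-decreasing and crosses the identity from below. Their theorem states that the norm of the stationary solution increases strictly with the excitation rate. They prove it by relating the norm to a mean exit time, deriving a Volterra equation for this time, and differentiating that equation first with respect to the phase and then with respect to the rate. An informal concentration argument for large rates then gives their existence criterion.

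In this Letter, we read the theorem off the flux equation itself. Once the densities are known to be positive, monotonicity takes one subtraction and one evaluation at a maximum. The device is borrowed from periodic homogenization, where it serves to compare the constants of two cell problems \cite{LPV1987,Evans1992}. No exit times and no derivatives with respect to the rate are involved, and phase advances and retardations are treated alike. We also prove that a solution exists at each fixed rate, using Doeblin's contraction as in \cite{Dumont2020}, and we replace the concentration argument by a telescoping sum.

In the model of \cite{Rothkegel2014}, phases grow at unit speed on a circle of length one. An oscillator that completes a cycle fires and sends a pulse to $m>0$ randomly chosen oscillators on average. A pulse moves its recipient from $\phi$ to $R(\phi)=\phi+\Delta(\phi)$, where $R$ is the phase transition curve and $\Delta$ the phase response curve. We use unwrapped phases $\phi\in\mathbb{R}$ and assume throughout that
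\begin{equation}\label{eq:assumption}
R \mbox{ is non-decreasing},\qquad R(\phi+1)=R(\phi)+1 .
\end{equation}
Jumps and flat pieces are allowed. At jumps we take $R$ to be right-continuous, which affects none of the integrals below. In the limit of infinitely many oscillators, the $1$-periodic phase density obeys $\partial_t\rho+\partial_\phi J=0$ with the flux
\begin{equation}\label{eq:flux}
J(\phi)=\rho(\phi)+\lambda\left(\int_{x<\phi,\;R(x)>\phi}\rho(x)\,dx-\int_{x>\phi,\;R(x)\le\phi}\rho(x)\,dx\right),
\end{equation}
and the excitation rate $\lambda$ is $m$ times the flux through the firing threshold. A \emph{stationary solution} with rate $\lambda>0$ is thus a periodic function $\rho$, integrable over a period, for which $J=\lambda/m$ almost everywhere. We write $I(\lambda):=\int_0^1\rho\,d\phi$ for its norm. It is an \emph{asynchronous state} if $\rho\ge0$ and $I(\lambda)=1$.

To state the result, we use the rotation number
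\begin{equation}\label{eq:rotation}
\omega:=\lim_{n\to\infty}\frac{R^n(x)-x}{n},
\end{equation}
where $R^n$ is the $n$-th iterate. This limit exists and does not depend on $x$ \cite{Rhodes1986}, as our proof will also show. We say that $R$ \emph{crosses the identity from below} at $\varphi$ if
\begin{equation}\label{eq:crossing}
R(x)\le\varphi\le R(\varphi)\qquad\mbox{for all }x<\varphi .
\end{equation}
This covers ordinary crossings as well as curves that are clipped at the firing threshold. \emph{Under assumption \eqref{eq:assumption}, the following statements hold.}
\begin{enumerate}\itshape
\item[\textup{(i)}] The rates that admit a non-negative stationary solution form an interval $(0,\lambda_*)$, and $\lambda_*=\infty$ if and only if $\omega\ge0$. For each of these rates the solution is unique. Its norm $I(\lambda)$ is continuous and strictly increasing, and it ranges from $0$ to $1/(m\omega)$ if $\omega>0$ and from $0$ to $\infty$ otherwise.
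\item[\textup{(ii)}] There is exactly one asynchronous state if $m\omega<1$, and none otherwise.
\item[\textup{(iii)}] If $R$ crosses the identity from below at $\varphi$, then $\omega=1/k$ with
\[
k:=\sup\{\,i\ge0 \mid R^i(\varphi)\le\varphi+1\,\}\in\{1,2,\dots,\infty\}.
\]
Hence $I(\lambda)$ increases strictly on all of $(0,\infty)$, its limit is $I(\infty)=k/m$, and the asynchronous state exists if and only if $m<k$.
\end{enumerate}
Statement (iii), together with uniqueness, is the result of \cite{Rothkegel2014}. Statements (i) and (ii) extend it to curves without a crossing. For instance, $R(\phi)=\phi+b$ has $\omega=b$, and the uniform density is an asynchronous state, with $\lambda=m/(1-mb)$, precisely when $mb<1$.

\smallskip

As an illustration, we take the integrate-and-fire oscillators studied in \cite{Rothkegel2014}, for which
\[
R(\phi)=\max\{\min\{(1+a)\phi+b,\,1\},\,0\},\qquad \phi\in[0,1).
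\]
For $a>-1$, both \eqref{eq:assumption} and \eqref{eq:crossing} hold, the latter with $\varphi=0$. If $b\le0$ or $a+b\le0$, the orbit of $0$ never reaches $1$, and the asynchronous state exists for every $m$. Otherwise $R^i(0)=b\sum_{j<i}(1+a)^j$ until the threshold is reached, so that
\[
k=\left\lceil\frac{\ln(1+a/b)}{\ln(1+a)}\right\rceil ,
\]
to be read as $\lceil1/b\rceil$ for $a=0$. For $a=b=0.1$, the asynchronous state thus exists exactly for $m<8$.

In summary, a non-decreasing phase transition curve allows at most one asynchronous state, and the single number $m\omega$ decides whether there is one. Our arguments concern stationary solutions only. They do not address stability or the Andronov-Hopf bifurcation found numerically in \cite{Rothkegel2014}.

\smallskip

We close with the proof of (i)--(iii), and begin by shortening the flux. The generalized inverse $S(\phi):=\min\{x\mid R(x)\ge\phi\}$ is non-decreasing and left-continuous, and it satisfies $S(\phi+1)=S(\phi)+1$ and
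\begin{equation}\label{eq:inverse}
S(\phi)\le x\iff\phi\le R(x).
\end{equation}
Except for the countably many $\phi$ that $R$ attains on a whole interval, the bracket in \eqref{eq:flux} equals $\int_{S(\phi)}^{\phi}\rho$, whichever of the two endpoints is larger. With $F(\phi):=\int_0^\phi\rho$, the flux therefore has the constant value $\lambda c$ if and only if
\begin{equation}\label{eq:main}
\frac{\rho(\phi)}{\lambda}+F(\phi)-F(S(\phi))=c
\end{equation}
almost everywhere. Solving for $\rho$ shows that it has a left-continuous version. We always use this version, so that \eqref{eq:main} holds at every phase and $\rho$ is the left derivative of $F$.

Next we solve \eqref{eq:main} for fixed $\lambda>0$, with $c$ left free. By \eqref{eq:inverse}, the distributional derivative of $F\circ S$ is the image $R_*\rho$ of the measure $\rho(x)\,dx$ under $R$. The left-hand side of \eqref{eq:main} is thus constant if and only if $(1+\lambda^{-1}\partial_\phi)\rho=R_*\rho$. On the circle, $1+\lambda^{-1}\partial_\phi$ is inverted by convolution with the periodic function $g$ given by $g(u)=\lambda e^{-\lambda u}/(1-e^{-\lambda})$ for $0<u\le1$. The condition is hence equivalent to
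\begin{equation}\label{eq:fixed}
\rho(\phi)=(K\rho)(\phi):=\int_0^1 g(\phi-R(x))\,\rho(x)\,dx .
\end{equation}
The kernel has integral one and satisfies $\gamma\le g\le\gamma+\lambda$, where $\gamma:=\lambda/(e^\lambda-1)\in(0,1)$. If $\int_0^1h=0$, we may replace $g$ by $g-\gamma$ in $Kh$, which gives $\|Kh\|_1\le(1-\gamma)\|h\|_1$. So $K$ is a contraction of the set of probability densities and fixes exactly one of them, $p_\lambda$. Every integrable fixed point is a multiple of $p_\lambda$, by the same estimate. From \eqref{eq:fixed} we have
\begin{equation}\label{eq:bounds}
0<\gamma\le p_\lambda\le\gamma+\lambda .
\end{equation}
Let $c(\lambda)$ be the constant in \eqref{eq:main} that belongs to $p_\lambda$. The flux of $I p_\lambda$ is $I\lambda c(\lambda)$, and it has to equal $\lambda/m$. Thus a non-negative stationary solution exists if and only if $c(\lambda)>0$. It is then unique, and
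\begin{equation}\label{eq:norm}
I(\lambda)=\frac{1}{m\,c(\lambda)} .
\end{equation}

We now come to the main point, the monotonicity. Take $\lambda_1<\lambda_2$, and let $p_j$, $F_j$, $c_j$, and $\gamma_j$ belong to $\lambda_j$. Since both densities are normalized, $H:=F_1-F_2$ is continuous and periodic. Subtracting the two equations \eqref{eq:main} gives, for every $\phi$,
\begin{equation}\label{eq:difference}
c_1-c_2=p_1(\phi)\left(\frac1{\lambda_1}-\frac1{\lambda_2}\right)+\frac{H'(\phi)}{\lambda_2}+\big[H(\phi)-H(S(\phi))\big],
\end{equation}
where $H'=p_1-p_2$ is the left derivative. At a global maximum of $H$, the last two terms are non-negative, while the first is positive. Hence $c_1>c_2$, and by \eqref{eq:norm} \emph{the norm $I(\lambda)$ is strictly increasing}.

It remains to find the range of $c$. At a global minimum of $H$, the last two terms of \eqref{eq:difference} are non-positive. Using both extrema and \eqref{eq:bounds}, we get
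\[
\gamma_1\le\frac{c_1-c_2}{1/\lambda_1-1/\lambda_2}\le\gamma_1+\lambda_1 .
\]
So $c$ is continuous, and $c(\lambda)\to\infty$ as $\lambda\to0$, because then $\gamma\to1$. For large rates, let $F$ belong to $p_\lambda$ and put $R_\eta:=R+\eta$ with $0<\eta\le1$. For every $x$,
\begin{equation}\label{eq:step}
F(R(x))-F(x)\le c(\lambda)\le F(R_\eta(x))-F(x)+\frac1{\lambda\eta}.
\end{equation}
The left inequality is \eqref{eq:main} at $\phi=R(x)$, where $S(\phi)\le x$. The right one follows by averaging \eqref{eq:main} over $R(x)<\phi\le R_\eta(x)$, where $S(\phi)>x$ and where $p_\lambda$ has mass at most one. As $F$ is increasing and $F(\phi+1)=F(\phi)+1$, any increment $F(y)-F(x)$ differs from $y-x$ by at most one. Summing the left inequality along an orbit of $R$ and the right one along an orbit of $R_\eta$ therefore yields
\[
R^n(x)-x-1\le n\,c(\lambda)\le R_\eta^n(x)-x+1+\frac{n}{\lambda\eta}.
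\]
We first let $\lambda\to\infty$ and then $\eta\to0$. Since $R$ is non-decreasing and right-continuous, $R^n_\eta(x)$ decreases to $R^n(x)$, and we obtain $|R^n(x)-x-n\,c(\infty)|\le1$ for all $n$ and $x$. Thus the limit \eqref{eq:rotation} exists and equals $c(\infty)$. Altogether, $c$ is a continuous, strictly decreasing bijection from $(0,\infty)$ onto $(\omega,\infty)$. With \eqref{eq:norm} this proves (i). It also proves (ii), since $I(\lambda)=1$ means $c(\lambda)=1/m$.

Finally, suppose that \eqref{eq:crossing} holds. Then the orbit of $\varphi$ is non-decreasing, and $R$ maps $[\varphi,\varphi+1)$ into $[\varphi,\varphi+1]$. If the orbit stays below $\varphi+1$, then $k=\infty$ and $\omega=0$. Otherwise $R^j(\varphi)=\varphi+1$ for some $j\ge1$, so that $\omega=1/j$. In this case $\varphi$ is not a fixed point, and $R^{j+1}(\varphi)=R(\varphi)+1>\varphi+1$. Hence $k=j$, which proves (iii).

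\end{document}
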